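# The Exact Rate of Offline Learning in KL-Regularized Zero-Sum Markov Games without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much distribution shift KL regularization controls by itself in offline two-player zero-sum Markov games. The data are $n$ trajectories of the reference policies, the total reward lies in $[0,1]$, the KL penalty has weight $1/\eta$, and no coverage condition is imposed. For every $\eta>0$, we show that the minimax duality gap, uniformly over horizons, is

$$\Big(\frac{\log|\mathcal Q|}{n}\Big)^{e^{-\eta/2}+o(1)},$$

where $\mathcal Q$ is a class containing the equilibrium Q-function. We first prove a sharp moment inequality for the likelihood ratio between equilibrium play and reference play. We then give two algorithms that attain the exponent without pessimistic bonuses. Fitted Q-iteration with a stop-loss rule does so under Bellman completeness, with a polynomial factor in the horizon. A cross-play tournament needs only realizability and has no horizon dependence. A war of attrition gives the matching lower bound.

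## 1 Introduction

Offline learning in games must cope with policies that leave the support of the data. The standard theory assumes that the data cover every unilateral deviation from the unknown equilibrium (Cui and Du, 2022). KL regularization suggests another route. If both players are penalized for leaving a reference policy, then data from that reference might be enough.

Chen et al. (2026) pursue the idea that regularization can replace pessimism in multi-step games. Their algorithm, ROSE, is fitted Q-iteration with regularized stage equilibria, and they state a $\widetilde O(1/n)$ bound for it. The bound assumes unilateral coverage, Bellman completeness and a side condition. With total reward normalized to one, that condition reads

$$4H\eta+4H^2\log(1/p_{\min})\le1,$$

where $H$ is the horizon and $p_{\min}$ is the smallest positive reference probability. Its purpose is to bound a product of $H$ likelihood ratios. It forces $\eta\le1/(4H)$. As written, it also forces $p_{\min}>1/2$, so that the reference is deterministic.

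This leaves the underlying question open. At a fixed regularization strength, in an arbitrarily long game, what can be learned from reference data alone? We determine the exact exponent of the rate (Table 1).

**Table 1.** Offline guarantees, with total reward normalized to one.

| Work | Setting | Data | Range of $\eta$ | Rate in $n$ |
|---|---|---|---|---|
| Cui and Du (2022) | multi-step game | unilateral coverage | unregularized | $n^{-1/2}$ |
| Zhang et al. (2026) | one-step game | unilateral coverage | all | $n^{-1}$ |
| Chen et al. (2026) | multi-step game | unilateral coverage | side condition | $n^{-1}$ |
| Liu (2026) | one agent, tabular | reference play | all | $n^{-1/(1+O(\eta))}$ |
| **This work** | multi-step game | reference play | all | $n^{-e^{-\eta/2}+o(1)}$, tight |

Our contributions are the following.

1. **Sharp Coverage from Regularization.** We find the largest possible Rényi divergence, of every order above one, between equilibrium play and reference play. It is finite exactly for orders below $1/(1-e^{-\eta/2})$. The result allows simultaneous moves and stochastic transitions.

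2. **Learning without Coverage or Side Conditions.** ROSE attains every exponent below $e^{-\eta/2}$ once a stop-loss is added. A second algorithm does so with neither Bellman completeness nor dependence on the horizon.

3. **Matching Lower Bound.** No algorithm attains a larger exponent, even with known dynamics, completeness and a logarithmic horizon. Accuracy $\epsilon$ therefore costs $\epsilon^{-e^{\eta/2}+o(1)}\log|\mathcal Q|$ samples. The exponent is exponential in $\eta$, whereas Liu's single-agent exponent is linear in $\eta$.

## 2 Related Work

**Offline Reinforcement Learning.** Pessimism gives guarantees under partial coverage (Jin et al., 2021). Analyses of fitted Q-iteration use Bellman completeness (Chen and Jiang, 2019), and realizability with concentrability is insufficient in general (Foster et al., 2022). Our second algorithm follows the tradition of estimation by pairwise tests (Birgé, 1983), which Xie and Jiang (2021) applied to value functions. Falling back on a baseline policy appears in Laroche et al. (2019).

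**Markov Games.** Cui and Du (2022) and Zhang et al. (2023) treat unregularized games under unilateral coverage. Ye et al. (2024) and Zhang et al. (2026) treat regularized one-step games. Chen and Zhang (2026) anchor coverage at the reference in one-step games, at a cost exponential in $\eta$. In one step, $\eta$ affects only the constant in front of $1/n$.

**KL-regularized Objectives.** Single-agent fast rates under coverage are known for bandits (Zhao et al., 2025) and tabular MDPs (Hao et al., 2026). With one agent and deterministic transitions, the trajectory likelihood ratio is at most $e^\eta$ (Foster et al., 2025).

The closest work is Liu (2026). For one agent with stochastic transitions, it proves that the reference covers the optimum up to a power $1+O(\eta)$ and derives tabular rates with pessimism. It also shows that some power is necessary. The idea of replacing coverage by a moment bound on whole trajectories appears there, as does a trajectory-level use of the Donsker–Varadhan inequality.

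Such moment bounds are analogous to reverse Hölder inequalities for exponential martingales (Kazamaki, 1994). We prove ours by the special-function method of Burkholder (1984).

## 3 Preliminaries

### 3.1 Two-Player Zero-Sum Markov Games

A game has horizon $H$, a countable state space, finite action sets, transition kernels $P_h$ and a fixed initial state. At step $h$ the players simultaneously choose $a_h=(a_{h,1},a_{h,2})$. Player 1 receives a reward in $[0,R_h]$ with conditional mean $r_h(s_h,a_h)$. The bounds $R_h\ge0$ are known and satisfy $\sum_hR_h=1$.

Outcome rewards correspond to $R_H=1$. The scaling of Chen et al. (2026) corresponds to $R_h=1/H$, and our $\eta$ is then $H$ times theirs.

Policies may depend on the history. We write $x,y$ for the players' policies and $p,q$ for their Markov reference policies. Actions of reference probability zero are deleted.

### 3.2 KL-Regularized Value Functions

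We multiply all values by $\eta$. The regularized payoff and the duality gap are

$$J(x,y)=\mathbb E_{x,y}\sum_{h=1}^H\big[\eta r_h-\mathrm{KL}(x_h\|p_h)+\mathrm{KL}(y_h\|q_h)\big],$$

$$\mathrm{Gap}(x,y)=\eta^{-1}\Big[\sup_{x'}J(x',y)-\inf_{y'}J(x,y')\Big].$$

### 3.3 Regularized Nash Equilibrium

At a given state, a matrix $M$ defines the stage game

$$\Phi_M(x,y)=x^\top My-\mathrm{KL}(x\|p)+\mathrm{KL}(y\|q).$$

Its unique equilibrium satisfies $x\propto pe^{My}$ and $y\propto qe^{-M^\top x}$. Its value $\mathrm{val}(M)$ lies between the smallest and largest entries of $M$. The Gibbs form gives, for all $x',y'$,

$$\Phi_M(x',y)=\mathrm{val}(M)-\mathrm{KL}(x'\|x),\qquad \Phi_M(x,y')=\mathrm{val}(M)+\mathrm{KL}(y'\|y).\tag{1}$$

A *critic* is a sequence $Q=(Q_h)$ with $0\le Q_h\le\eta\sum_{t\ge h}R_t$. It defines values $V_h^Q(s)=\mathrm{val}(Q_h(s,\cdot))$, with $V_{H+1}^Q=0$, and stage equilibria $\pi^Q=(x^Q,y^Q)$. The critic $Q_h^*=\eta r_h+P_hV_{h+1}^*$ gives the regularized Nash equilibrium $\pi^*=(x^*,y^*)$.

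Along a trajectory, define

$$\ell_1^Q(\sigma,h)=\sum_{\sigma\le t<h}\log\frac{x_t^Q(a_{t,1}|s_t)}{p_t(a_{t,1}|s_t)},$$

and define $\ell_2^Q$ in the same way from $y^Q$ and $q$. Each summand lies in $[-\eta,\eta]$.

### 3.4 Offline Learning with Function Approximation

The learner knows $\eta,p,q$ and observes $n$ independent trajectories of $(p,q)$, with their rewards. We write $\mathbb P_{\rm ref}$ and $\mathbb P_*$ for the trajectory laws of $(p,q)$ and $\pi^*$. We consider two alternative assumptions.

- **Realizability.** A known finite class $\mathcal Q$ of critics contains $Q^*$.
- **Completeness.** Known classes $\mathcal Q_h$, each of size at most $N$, respect the range of a critic. For every $h$ and $Q_{h+1}\in\mathcal Q_{h+1}$, the function $\eta r_h+P_hV_{h+1}^Q$ belongs to $\mathcal Q_h$, where $\mathcal Q_{H+1}=\{0\}$.

## 4 Method: Fitted Q-Iteration with a Stop-Loss

### 4.1 Algorithm Description

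Given a critic $Q$ and a level $B\ge0$, the *stop-loss policy* $\mathrm{SL}(Q,B)$ follows $\pi^Q$ until the first step $h$ with $\max_i\ell_i^Q(1,h)>B$. From then on it follows the reference. Each player can implement it with two running sums.

Both algorithms take a target exponent $\vartheta\in(0,e^{-\eta/2})$ and a failure probability $\delta$. Each defines a statistical error $\varepsilon$ and uses the level

$$B=\tfrac{1-\vartheta}{2}\log(1/\varepsilon).\tag{2}$$

> **Algorithm 1 (ROSE with a stop-loss).**
> 1. Set $\varepsilon=H^2\log(2HN/\delta)/n$.
> 2. For $h=H,\dots,1$, fit $\hat Q_h\in\mathcal Q_h$ by least squares. The target is $\eta$ times the observed reward plus $V^{\hat Q}_{h+1}(s_{h+1})$.
> 3. Return $\mathrm{SL}(\hat Q,B)$.

### 4.2 The Role of the Stop-Loss

A player's KL penalty is income for the opponent, so a wrong critic in a rare region can be exploited.

For example, let Player 1 first choose among $n+1$ corridors. Let all references be uniform and the outcome reward be $1/2$ everywhere, so that $Q^*\equiv\eta/2$. For each corridor and $h\ge2$, add to $\mathcal Q_h$ a function that agrees with $Q^*$ elsewhere and in that corridor equals

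$$\eta/2+(\eta/4)a_2+\log\cosh(\eta/4),\qquad a_2\in\{\pm1\}.$$

All these functions have value $\eta/2$, so completeness holds.

Some corridor is unvisited, and least squares may select its function at every step. Without the stop-loss, Player 2 pays a constant penalty at each of the $H-1$ steps there. Player 1 pays only $\log(n+1)$ to enter. The gap can thus be of order $H$ until $n$ is exponential in $H$.

## 5 Cross-Play Tournament

To remove completeness and the horizon, we compare two critics by letting each one's maximizer face the other's minimizer.

### 5.1 Algorithm Details

**Cross-Play Tests.** Fix critics $Q,Q'$, a stopping time $\sigma$ and a level $A\ge1$. Write $\ell_i=\ell_i^Q(\sigma,h)$ and $\ell_i'=\ell_i^{Q'}(\sigma,h)$. Let $\tau$ be the first $h\ge\sigma$ at which one of the following holds:

- (i) $|\ell_i-\ell_i'|\ge2\eta+1$ for some $i$;
- (ii) one of $\ell_1,\ell_2,\ell_1',\ell_2'$ lies outside $[-cA,A]$, where $c=2\vartheta/(1-\vartheta)$.

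Here and below, a stopping time that never triggers equals $H+1$. Evaluate the four sums at $h=\tau$. With $\tilde r_t$ the observed rewards, put

$$Y=\eta\sum_{\sigma\le t<\tau}\tilde r_t-\ell_1+\ell_2+V_\tau^Q(s_\tau),$$

and define $Y'$ likewise from $Q'$. The test statistic is

$$X_{\sigma,A}(Q,Q')=\big(e^{\ell_1+\ell_2'}-e^{\ell_1'+\ell_2}\big)(Y+Y').$$

**Restarts.** A test from the initial state measures error under equilibrium play. Restarted tests also detect long disagreements that an opponent could seek out. Let $\kappa_h\le4$ be the sum over the two players of the squared Hellinger distances between $\pi^Q$ and $\pi^{Q'}$ at $s_h$. Set $\sigma_0=1$, and let $\sigma_{j+1}$ be the first $h$ with $\sum_{\sigma_j\le t<h}\kappa_t\ge1$.

> **Algorithm 2 (Cross-Play Tournament).**
> 1. Set $\varepsilon=\log(2|\mathcal Q|/\delta)/n$, $\lambda=\log^{1/4}(1/\varepsilon)$ and $K=\lceil\log(1/\varepsilon)/\log\lambda\rceil$.
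> 2. With $\hat{\mathbb E}$ the average over the data, compute for each pair
> $$S(Q,Q')=\hat{\mathbb E}\Big[e^{-2B}X_{1,B}(Q,Q')+\sum_{j=0}^{K-1}\lambda^{j-K}X_{\sigma_j,\lambda^2}(Q,Q')\Big].$$
> 3. Choose $\hat Q\in\arg\min_{Q'}\max_QS(Q,Q')$ and return $\mathrm{SL}(\hat Q,B)$.

All stopping times are symmetric in the pair, so $S$ is antisymmetric.

## 6 Theoretical Analysis

### 6.1 Coverage from Regularization

Put $b=\eta/2$. For $\alpha>0$, put $c=2\alpha$ and

$$F(v)=e^{c\max(-v,0)}\big(1+\alpha-\alpha e^{|v|}\big).$$

This function is concave. It is positive on $[-b,b]$ exactly when $\alpha(e^b-1)<1$. The analysis rests on the following inequality for a single stage game.

**Lemma 6.1 (Stage Inequality).** *Suppose $\alpha(e^b-1)<1$. Let $M$ have entries in $[-b,b]$, and let $(x,y)$ be its equilibrium for arbitrary references $p,q$. Then*

$$\mathbb E_{a\sim x\otimes y}\Big[\Big(\frac{x(a_1)}{p(a_1)}\Big)^{c}F(M(a))\Big]\le F(\mathrm{val}(M)).$$

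The inequality loses nothing at a step, so it can be iterated over any horizon.

**Theorem 6.2.** *For all $\eta,\alpha>0$, the supremum over horizons, games and references satisfies*

$$\sup\ \mathbb E_*\Big[\Big(\frac{d\mathbb P_*}{d\mathbb P_{\rm ref}}\Big)^{\alpha}\Big]=\begin{cases}\dfrac{e^{-\alpha\eta/2}}{1-\alpha(e^{\eta/2}-1)}&\text{if }\alpha(e^{\eta/2}-1)<1,\\[2mm]\infty&\text{otherwise.}\end{cases}$$

The upper bound is proved in Appendix B and its sharpness in Appendix E.

### 6.2 Statistical Efficiency

**Theorem 6.3.** *Let $\eta>0$ and $0<\vartheta<e^{-\eta/2}$. Assume completeness and $n\ge H^2\log(2HN/\delta)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\mathrm{Gap}\le C_{\eta,\vartheta}\Big(\frac{H^2\log(2HN/\delta)}{n}\Big)^{\vartheta}.$$

**Theorem 6.4.** *Let $\eta>0$ and $0<\vartheta<e^{-\eta/2}$. Assume only realizability, and let $\varepsilon=\log(2|\mathcal Q|/\delta)/n$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies*

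$$\mathrm{Gap}\le\varepsilon^{\vartheta-o(1)}\qquad\text{as }\varepsilon\to0.$$

*The $o(1)$ term depends only on $\eta,\vartheta,\varepsilon$.*

*Proof Sketch.* Take $\alpha=\vartheta/(1-\vartheta)$. The condition $\alpha(e^b-1)<1$ is then equivalent to $\vartheta<e^{-\eta/2}$. Before the stop-loss, likelihood ratios are $O(e^{2B})$, so squared estimation errors cost about $e^{2B}\varepsilon$. By Lemma 6.1, the stop-loss triggers with probability about $e^{-cB}$. The choice (2) balances the two:

$$e^{2B}\varepsilon=e^{-cB}=\varepsilon^\vartheta.\tag{3}$$

Appendices C and D give the proofs, including the control of an opponent who steers toward regions where the critic is wrong.

### 6.3 Minimax Sample Complexity

**Theorem 6.5.** *Let $\eta>0$ and $\vartheta'>e^{-\eta/2}$. There is $C=C(\eta,\vartheta')$ with the following property. For all integers $n\ge d\ge1$, there are $2^d$ games with common dynamics, outcome rewards and horizon at most $C\log(2n/d)$, such that every learner has, on one of them,*

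$$\mathbb P\big(\mathrm{Gap}\ge C^{-1}(d/n)^{\vartheta'}\big)\ge1/7.$$

*One class of $2^d$ critics is realizable and complete for all these games.*

*Proof Sketch.* In a war of attrition, a player who quits alone loses. Quitting costs half the reward range, so at equilibrium each player's odds of quitting are $e^{-\eta/2}$ times the reference odds. The two KL penalties cancel, however long the contest lasts. When the odds are small, a state reached with reference probability $d/n$ has equilibrium probability about $(d/n)^{e^{-\eta/2}}$. We hide $d$ bits there (Appendix E).

Let $\mathfrak R_\eta(n,d)$ be the infimum of the gaps that a learner can guarantee with probability $0.9$, over all games and all realizable classes of size at most $2^d$. Letting $\vartheta$ and $\vartheta'$ tend to $e^{-\eta/2}$ in Theorems 6.4 and 6.5 gives our main result.

**Corollary 6.6.** *For every $\eta>0$, as $n/d\to\infty$,*

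$$\mathfrak R_\eta(n,d)=(d/n)^{e^{-\eta/2}+o(1)}.$$

## 7 Discussion

**Implications for LLM Alignment.** Reference self-play gives a horizon-free polynomial rate at every $\eta$. This rate beats $n^{-1/2}$ only when $\eta<2\log2$. At KL weight $0.1$, its exponent is about $1/148$. The cause is the zero-sum form of the penalty. A player charged only for its own deviation spends at most $\eta$ in expected KL, since it could otherwise do better by following the reference. A player who is also credited with the opponent's deviation has no such budget.

**Comparison with Offline Nash Learning.** The horizon in Theorem 6.5 is logarithmic. So for no fixed $\eta$ can reference data alone give a bound of the form $\mathrm{poly}(H)\log|\mathcal Q|/n$. Known $1/n$ bounds rely on a coverage coefficient or on a likelihood-ratio bound that grows with $\eta H$. They remain preferable when those quantities are small, and they can allow other behavior policies.

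**Limitations.** Our output policies are not Markov. Algorithm 2 enumerates pairs of critics, and its $o(1)$ term vanishes slowly. We determine the exponent of the rate but not its lower-order factors.

## 8 Conclusion

Reference self-play suffices to learn KL-regularized zero-sum Markov games of any length under realizability alone, and the optimal exponent is $e^{-\eta/2}$. It remains open whether a regression-based algorithm can attain this exponent without completeness, and what the exponent is under imperfect information.

## A Notation

The symbol $C$ denotes a positive constant that depends only on $\eta$ and $\alpha$ and may change between lines. In Appendices C and D, $\alpha=\vartheta/(1-\vartheta)$. The $\sigma$-field $\mathcal F_h$ contains the history up to and including $s_h$. The Bellman residual of a critic is

$$g_h=\eta r_h+P_hV_{h+1}^Q-Q_h,$$

evaluated at $(s_h,a_h)$. It satisfies $|g_h|\le\eta$.

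We use two standard facts.

- **Donsker–Varadhan (DV).** For bounded $X$, $\mathbb E_{P'}X-\mathrm{KL}(P'\|P)\le\log\mathbb E_Pe^X$.
- **Comparability.** For distributions whose log-ratio is bounded by $C$, both KL divergences, both $\chi^2$ divergences and the squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ agree up to constant factors.

Exchanging the players and replacing $r_h$ by $R_h-r_h$ turns a statement about one player into the corresponding statement about the other.

## B Proof of the Coverage Bound (Theorem 6.2)

### B.1 Proof of Lemma 6.1

Write $u=My$, $w=M^\top x$, $m=x^\top My$ and $\underline u=-\log\mathbb E_xe^{-u}$. The Gibbs form gives $x/p=e^{u-\underline u}$ and $\mathrm{KL}(y\|q)=\log\mathbb E_ye^{w-m}$. Hence

$$V:=\mathrm{val}(M)=\log\mathbb E_ye^{\underline u+w-m}\ge\underline u.\tag{4}$$

We must show that $\mathbb E[e^{cu}F(M)]\le e^{c\underline u}F(V)$.

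**Step 1: Decomposing $F$.** Put $\gamma=1+c$. The hypothesis on $\alpha$ is equivalent to $\gamma<\coth(b/2)$. Differentiation gives $F(0)=1$, $F'(0)=-\alpha$ and

$$F''(v)=\begin{cases}-\alpha e^v,&v\ge0,\\-\alpha e^{-cv}\big[1+\gamma^2(e^{-v}-1)\big],&v\le0.\end{cases}$$

In particular $F$ is concave, and

$$F(v)=1-\alpha\big[v+\phi(v)+\phi_+(v)+\phi_-(v)\big].$$

Here the three functions and their first derivatives vanish at $0$, and

$$\phi''=e^{-cv},\qquad\phi_+''=(e^v-e^{-cv})\mathbf 1_{v>0},\qquad\phi_-''=\gamma^2e^{-cv}(e^{-v}-1)\mathbf 1_{v<0}.$$

Thus $\phi(v)=(e^{-cv}-1+cv)/c^2$, and $\phi_-$ is convex and nonincreasing. Define $F_0=F+\alpha\phi_-$ and

$$U(u)=e^{cu}\big(1-\alpha[u+\phi(u)+\phi_-(u)]\big),\qquad T(u,t)=\phi(t)+e^{cu}\phi_+(u+t).$$

For a fixed number $u$ and a mean-zero random variable $t$, we have $\mathbb E\phi(u+t)=\phi(u)+e^{-cu}\mathbb E\phi(t)$. Therefore

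$$e^{cu}\big[\mathbb EF_0(u+t)-\alpha\phi_-(u)\big]=U(u)-\alpha\mathbb ET(u,t).\tag{5}$$

Fix $a_1$ and take $t=M-u$, which has mean zero under $y$. Jensen's inequality for $\phi_-$ and (5) give

$$e^{cu}\mathbb E_yF(M)\le U(u)-\alpha\mathbb E_yT(u,M-u).\tag{6}$$

**Step 2: $U$ is concave in $z=e^{-u}$.** For $u\le0$, $U=1+\alpha-\alpha z$ is linear. For $u\ge0$,

$$U=e^{cu}\Big(1+\frac1{2c}-\frac{\gamma u}2\Big)-\frac1{2c},$$

so $z^2\,d^2U/dz^2=U''+U'=-\tfrac12c\gamma^2ue^{cu}\le0$. Since $U$ is twice continuously differentiable, it is concave in $z$ throughout.

**Step 3: $T$ is jointly convex in $(z,t)$ on $\{u+t\le b\}$.** This domain equals $\{t\le b+\log z\}$ and is convex. Put $v=u+t$. Along a straight line in $(z,t)$, write $u'=\xi$ and $v'=\zeta$. Then $u''=v''=\xi^2$ and $t'=\zeta-\xi$. The second derivative of $T$ along the line is $e^{cu}$ times

$$e^{-cv}(\zeta-\xi)^2+c\gamma\xi^2\phi_+(v)+(2c\xi\zeta+\xi^2)\phi_+'(v)+\zeta^2\phi_+''(v).$$

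For $v\le0$ only the first term remains. For $0<v\le b$, substituting $\phi_+=e^v-1-v-\phi$ gives the quadratic form

$$e^v\zeta^2+2(ce^v-\gamma)\xi\zeta+\big[(c\gamma+1)e^v-c\gamma-\gamma^2v\big]\xi^2.$$

Its leading coefficient is positive, and its determinant is

$$\gamma e^v\big[(e^v-1)-\gamma(e^{-v}-1+v)\big].$$

The determinant is nonnegative, because $\gamma\le\coth(v/2)$ implies

$$\gamma(e^{-v}-1+v)\le\coth(v/2)\,\frac{v^2}2\le2\coth(v/2)\sinh^2(v/2)=\sinh v\le e^v-1.$$

**Step 4: Averaging.** Average (6) over $a_1\sim x$. The mean of $z$ is $e^{-\underline u}$. For fixed $a_2$, the mean of $M-u$ is $w-m$. Steps 2 and 3, followed by (5), give

$$\mathbb E[e^{cu}F(M)]\le U(\underline u)-\alpha\mathbb E_yT(\underline u,w-m)=e^{c\underline u}\big[\mathbb E_yF_0(\underline u+w-m)-\alpha\phi_-(\underline u)\big].$$

The function $F_0$ is concave in $e^v$. Indeed, $F_0''-F_0'$ vanishes for $v\ge0$ and equals $-\alpha(\phi''-1-\phi')\le0$ for $v\le0$. By (4), the expectation on the right is at most $F_0(V)$, and $\phi_-(\underline u)\ge\phi_-(V)$. The bracket is therefore at most $F(V)$. ∎

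### B.2 Iterating over the Horizon

For a critic $Q$, put

$$W_h=\eta\sum_{t<h}r_t(s_t,a_t)+V_h^Q(s_h)-b\in[-b,b].$$

**Lemma B.1.** *Under $\pi^Q$, the process*

$$\exp\Big(c\,\ell_1^Q(1,h)-C\sum_{t<h}|g_t|\Big)F(W_h)$$

*is a supermartingale, starting from any history. The same holds with $\ell_2^Q$ and $F(-W_h)$.*

*Proof.* Apply Lemma 6.1 to $M=Q_h(s_h,\cdot)+\eta\sum_{t<h}r_t-b$, whose value is $W_h$. Given $\mathcal F_h$ and $a_h$, the mean of $W_{h+1}$ is $M(a_h)+g_h$. Since $F$ is concave and $\log F$ is Lipschitz on $[-b,b]$,

$$\mathbb E[F(W_{h+1})\mid\mathcal F_h,a_h]\le F(M(a_h)+g_h)\le e^{C|g_h|}F(M(a_h)).$$

Combining the two inequalities proves the first claim. The second follows by symmetry. ∎

For $Q^*$ the residuals vanish. So for stopping times $\sigma\le\tau$, if $\pi^*$ is played from $\sigma$ on,

$$\mathbb E\big[e^{c\ell_i^*(\sigma,\tau)}\mid\mathcal F_\sigma\big]\le C.\tag{7}$$

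Let $f(v)=\sqrt{F(v)F(-v)}=e^{\alpha|v|}(1+\alpha-\alpha e^{|v|})$. This decreases in $|v|$ from $f(0)=1$. Cauchy–Schwarz and the two supermartingales give

$$f(b)\,\mathbb E_*e^{\alpha(\ell_1^*+\ell_2^*)(1,H+1)}\le f(W_1)\le1.$$

This is the upper bound in Theorem 6.2. ∎

## C Proof of the Guarantee for Algorithm 1 (Theorem 6.3)

### C.1 Playing against a Stop-Loss

Write $\pi^{\hat Q}=(x,y)$ and $\mathrm{SL}(\hat Q,B)=(\tilde x,\tilde y)$. Let $\hat\tau$ be the stop-loss time. For a stopping time $\nu\le\hat\tau$, put $\hat\ell_i=\ell_i^{\hat Q}(1,\nu)$ and

$$Z_i=\eta\mathbf 1_{\nu\le H}+(B+\eta-\hat\ell_i)\mathbf 1_{\nu<\hat\tau}.$$

**Lemma C.1.** *For every critic $Q$, with residuals $g_h$, and every policy $x'$,*

$$J(x',\tilde y)-V_1^Q\le\mathbb E_{x',y}\Big[\sum_{h<\nu}\big(g_h+\Phi_{Q_h}(x'_h,y_h)-V_h^Q\big)+Z_2\Big].$$

*Proof.* Substitute $\eta r_h=g_h+Q_h-P_hV_{h+1}^Q$ at the steps before $\nu$ and telescope. This yields the displayed sum, plus the payoff collected from $\nu$ on, minus $V_\nu^Q\ge0$.

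From $\nu$ on, rewards contribute at most $\eta\mathbf 1_{\nu\le H}$, and Player 1's penalties contribute at most zero. Player 2's penalties vanish from $\hat\tau$ on. Their conditional expected sum equals that of $\ell_2^{\hat Q}(\nu,\hat\tau)$. Finally, $\ell_2^{\hat Q}(1,\hat\tau)\le B+\eta$. ∎

### C.2 Final Bound

**Step 1: Regression.** Let $g_h$ be the residuals of $\hat Q$. We use the standard least-squares bound under completeness (Chen and Jiang, 2019), which follows from Bernstein's inequality and a union bound over $h$ and $\mathcal Q_h\times\mathcal Q_{h+1}$. With probability at least $1-\delta$,

$$\mathbb E_{\rm ref}g_h^2\le C\log(2HN/\delta)/n\qquad\text{for all }h.$$

On this event, $\Gamma=\sum_h|g_h|$ satisfies $\mathbb E_{\rm ref}\Gamma^2\le C\varepsilon$.

**Step 2: Reduction to on-policy quantities.** Let $\nu$ be the earlier of $\hat\tau$ and the first $h$ with $\sum_{t<h}|g_t|>1$. Put $G=\sum_{h<\nu}g_h$, so that $|G|\le\sum_{h<\nu}|g_h|\le1+\eta$.

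Apply Lemma C.1 with $Q=\hat Q$. By (1), the stage terms equal $-\mathrm{KL}(x'_h\|x_h)$. The chain rule and DV on $\mathcal F_\nu$ give

$$J(x',\tilde y)-V_1^{\hat Q}\le\log\mathbb E_{x,y}e^{G+Z_2}.$$

Symmetrically, $V_1^{\hat Q}-J(\tilde x,y')\le\log\mathbb E_{x,y}e^{-G+Z_1}$. Add the two bounds and use $\log z\le z-1$. When $\nu=H+1$, both $Z_i$ vanish and $e^G+e^{-G}-2\le CG^2$. Hence

$$\mathrm{Gap}\le C\,\mathbb E_{x,y}\Big[G^2+\mathbf 1_{\nu=\hat\tau\le H}+\mathbf 1_{\nu<\hat\tau}\sum_{i=1}^2e^{B-\hat\ell_i}\Big].$$

**Step 3: The three terms.** On $\mathcal F_\nu$, the density of $\mathbb P_{x,y}$ with respect to $\mathbb P_{\rm ref}$ is $e^{\hat\ell_1+\hat\ell_2}$, and $\hat\ell_i\le B+\eta$.

- The first term is at most $Ce^{2B}\mathbb E_{\rm ref}\Gamma^2\le Ce^{2B}\varepsilon$.
- Lemma B.1 gives $\mathbb E_{x,y}e^{c\hat\ell_i}\le C$. By Markov's inequality, the second term is at most $Ce^{-cB}$.
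- The event $\nu<\hat\tau$ implies $\Gamma>1$. The third term is therefore at most $Ce^{2B}\mathbb P_{\rm ref}(\Gamma>1)\le Ce^{2B}\varepsilon$.

By (3), each term is at most $C\varepsilon^\vartheta$. ∎

## D Proof of the Guarantee for Algorithm 2 (Theorem 6.4)

We take $\varepsilon$ small enough in terms of $\eta$ and $\vartheta$. Both $K$ and $\lambda^2$ are $o(\log(1/\varepsilon))$, so $e^{CK}$ and $e^{C\lambda^2}$ are $\varepsilon^{-o(1)}$.

### D.1 A Single Test

Fix a pair $(Q^*,Q')$ and a stopping time $\sigma$. Let $\mathbb P_\sigma$ be the law obtained by playing the reference before $\sigma$ and $\pi^*$ from $\sigma$ on. Put

$$\mu=\mathbb P_{\rm ref}(\sigma\le H),\qquad D=\mathbb E_\sigma\min\Big(1,\sum_{h\ge\sigma}\kappa_h\Big).$$

**Lemma D.1.** *With probability at least $1-\delta'$,*

$$\hat{\mathbb E}X_{\sigma,A}(Q^*,Q')\ge D/C-C\mu e^{-cA}-CA^2e^{2A}\log(1/\delta')/n.$$

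*Proof.* Let $\rho_i=e^{\ell_i'-\ell_i}$, evaluated at the test's stopping time $\tau$. Then $|\log\rho_i|\le4\eta+1$.

**Step 1: The mean.** By the Gibbs form, for every $a_1$,

$$(Q_h^*y^*)(a_1)-\log\frac{x^*(a_1)}{p(a_1)}+\mathrm{KL}(y^*\|q)=V_h^*.$$

So $Y$ has conditional mean $V_\sigma^*$ whenever Player 2 plays $y^*$, whatever Player 1 does. The symmetric statement also holds. Thus $\mathbb E_\sigma[(\rho_2-\rho_1)Y]=0$.

Next, $Y'-Y=\log(\rho_2/\rho_1)+\zeta$, where $\zeta=V_\tau^{Q'}-V_\tau^*$ satisfies $|\zeta|\le\eta\mathbf 1_{\tau\le H}$. With $\psi(z)=z-1-\log z\ge0$, define

$$\begin{aligned}\Psi&=(\rho_2-\rho_1)\log(\rho_2/\rho_1)+2(\rho_1-1)(\rho_2-1)\\&=\rho_1\psi(1/\rho_1)+\rho_2\psi(\rho_1)+\rho_2\psi(1/\rho_2)+\rho_1\psi(\rho_2).\end{aligned}$$

The variables $\rho_1$, $\rho_2$ and $\rho_1\rho_2$ are likelihood ratios with respect to $\mathbb P_\sigma$. Hence $(\rho_1-1)(\rho_2-1)$ has mean zero, and

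$$\mathbb E_{\rm ref}X=\mathbb E_\sigma[\Psi+(\rho_2-\rho_1)\zeta].$$

**Step 2: Early stopping.** We have $\psi(e^{\pm t})\ge t-1$ for $t\ge0$. So if rule (i) triggers, then

$$\Psi\ge2\eta(\rho_1+\rho_2)\ge2|(\rho_2-\rho_1)\zeta|,$$

and also $\Psi\ge1/C$.

If rule (ii) triggers, then some $\ell_i$ is above $A-C$ or below $-cA+C$. This has $\mathbb P_\sigma$-probability at most $C\mu e^{-cA}$, by (7) and the identity $\mathbb E_\sigma[e^{-\ell_i}\mid\mathcal F_\sigma]=1$. Therefore

$$\mathbb E_{\rm ref}X\ge\tfrac12\mathbb E_\sigma\Psi-C\mu e^{-cA},\qquad\mathbb P_\sigma(\tau\le H)\le C\mathbb E_\sigma\Psi+C\mu e^{-cA}.$$

Comparability and the chain rule give

$$\mathbb E_\sigma\sum_{\sigma\le h<\tau}\kappa_h\le C\sum_i\mathbb E_\sigma[-\log\rho_i]=C\sum_i\mathbb E_\sigma\psi(\rho_i)\le C\mathbb E_\sigma\Psi.$$

It follows that $D\le C\mathbb E_\sigma\Psi+C\mu e^{-cA}$.

**Step 3: Concentration.** We have $|Y+Y'|\le CA$, $e^{\ell_1+\ell_2}\le Ce^{2A}$ and $(\rho_1-\rho_2)^2\le C\Psi$. Thus

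$$|X|\le CAe^{2A},\qquad\mathbb E_{\rm ref}X^2\le CA^2e^{2A}\mathbb E_\sigma\Psi.$$

Bernstein's inequality gives $\hat{\mathbb E}X\ge\mathbb E_{\rm ref}X-\tfrac14\mathbb E_\sigma\Psi-CA^2e^{2A}\log(1/\delta')/n$. Combining this with Step 2 proves the lemma. ∎

### D.2 The Selected Critic

Write $\mu_j,D_j$ for $\mu,D$ at $\sigma=\sigma_j$.

**Lemma D.2.** *With $C_0=2e^\eta+1$, every $t>0$ satisfies $\mu_{j+1}\le e^tD_j+C_0\mu_j/t$.*

*Proof.* Take $W_h$ and $M$ as in Lemma B.1, for $Q^*$. By (1) and DV,

$$W_h+\mathrm{KL}(q\|y^*)=\Phi_M(x^*,q)\le\log\mathbb E_{p\otimes q}e^M.$$

Jensen's inequality then gives $\mathbb E_{\rm ref}[e^{W_{h+1}}\mid\mathcal F_h]\ge e^{W_h}+e^{-b}\mathrm{KL}(q\|y^*)$. So from any history, the expected sum of $\mathrm{KL}(q\|y^*)$ under the reference is at most $e^\eta$. The same holds for $\mathrm{KL}(p\|x^*)$.

Let $L=d\mathbb P_{\sigma_j}/d\mathbb P_{\rm ref}$. Since $(\log L)_+\le L$, we obtain $\mathbb E_{\rm ref}[(-\log L)_+\mid\mathcal F_{\sigma_j}]\le C_0$. Split the event $\{\sigma_{j+1}\le H\}$ according to whether $L\ge e^{-t}$. The first part has reference probability at most $e^t\mathbb P_{\sigma_j}(\sigma_{j+1}\le H)\le e^tD_j$. By Markov's inequality, the second has probability at most $C_0\mu_j/t$. ∎

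Put $\Delta=\sum_{j<K}\lambda^{j-K}D_j$ and $\Pi=\sum_{j\le K}\lambda^{j-K}\mu_j$. Since $\lambda^{-K}\le\varepsilon$, Lemma D.2 with $t=2C_0\lambda$ gives

$$\mu_K\le\Pi\le2\varepsilon+2\lambda e^{2C_0\lambda}\Delta.\tag{8}$$

Apply Lemma D.1 to all $(K+1)|\mathcal Q|$ tests involving $Q^*$, and use (3). With probability at least $1-\delta$, every $Q'$ satisfies

$$S(Q^*,Q')\ge(e^{-2B}D_0+\Delta)/C-Ce^{-c\lambda^2}\Pi-\varepsilon^{1-o(1)}.$$

As $\lambda\to\infty$, we have $\lambda e^{2C_0\lambda-c\lambda^2}\to0$. So (8) lets us absorb the term in $\Pi$:

$$S(Q^*,Q')\ge(e^{-2B}D_0+\Delta)/C-\varepsilon^{1-o(1)}.$$

By antisymmetry, $\max_QS(Q,Q^*)\le\varepsilon^{1-o(1)}$. The selection rule then gives $S(Q^*,\hat Q)\le\varepsilon^{1-o(1)}$. For the pair $(Q^*,\hat Q)$, we conclude from (3) and (8) that

$$D_0\le\varepsilon^{\vartheta-o(1)},\qquad\mu_K\le\varepsilon^{1-o(1)}.\tag{9}$$

### D.3 Final Bound

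Use the notation of Appendix C.1 with $\nu=\min(\hat\tau,\sigma_K)$. Put $\Sigma=\sum_{h<\nu}\kappa_h$, so that $\Sigma\le5K$.

**Step 1: The best response.** Let $x_h^\dagger\propto p_he^{Q_h^*y_h}$. For every $x'$, the Gibbs form and (1) give

$$\Phi_{Q_h^*}(x',y)-V_h^*=\mathrm{KL}(y\|y^*)+\mathrm{KL}(x^*\|x^\dagger)-\mathrm{KL}(x'\|x^\dagger).$$

Hoeffding's lemma gives $\mathrm{KL}(x^*\|x^\dagger)\le\tfrac12\|Q_h^*(y-y^*)\|_\infty^2$. Hence the first two terms sum to at most $C\kappa_h$. Lemma C.1 with $Q=Q^*$, followed by DV, yields

$$\begin{aligned}\sup_{x'}J(x',\tilde y)-V_1^*&\le\mathbb E_{x^\dagger,y}\big[e^{C\Sigma+Z_2}-1\big]\\&\le e^{CK}\Big(\mathbb E_{x^\dagger,y}\min(1,\Sigma)+\mathbb P_{x^\dagger,y}(\nu=\hat\tau\le H)+e^B\mathbb P_{x^\dagger,q}(\nu<\hat\tau)\Big).\end{aligned}\tag{10}$$

In the last term, the factor $e^{-\hat\ell_2}$ has changed Player 2's policy from $y$ to $q$.

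**Step 2: Change of measure.** Suppose we exchange two of $x,x^*,x^\dagger$, or exchange $y$ and $y^*$, or do both. The one-step likelihood ratio is bounded by $C$ and has mean one. By comparability, its variance is at most $C\kappa_h$. Its $k$-th moment is therefore at most $e^{C_k\kappa_h}$, for each fixed $k\ge2$.

Since $\Sigma\le5K$, the likelihood ratio on $\mathcal F_\nu$ has $k$-th moment at most $e^{5C_kK}=\varepsilon^{-o(1)}$. Let $\mathbb E$ and $\mathbb E'$ denote expectations before and after the exchange. For every $\mathcal F_\nu$-measurable $\xi\in[0,1]$, Hölder's inequality gives

$$\mathbb E'\xi\le\varepsilon^{-o(1)}(\mathbb E\xi)^{1-1/k}.$$

As $k$ is arbitrary, these exchanges preserve every bound of the form $\varepsilon^{a-o(1)}$.

**Step 3: The three terms of (10).** Under $\pi^*$, the first term is at most $D_0\le\varepsilon^{\vartheta-o(1)}$.

For the second term, write $\hat\ell_i=\ell_i^*+(\hat\ell_i-\ell_i^*)$, with all sums taken from $1$ to $\nu$. By (7) and the moment bound of Step 2,

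$$\mathbb P_*(\hat\ell_i>B)\le Ce^{-c(1-k^{-1/2})B}+e^{5C_kK-\sqrt kB}.$$

As $k$ is arbitrary, (3) shows that this is at most $\varepsilon^{\vartheta-o(1)}$. Step 2 transfers both bounds from $\pi^*$ to $(x^\dagger,y)$.

For the third term, $\nu<\hat\tau$ implies $\hat\ell_1\le B$ and $\sigma_K\le H$. Thus $\mathbb P_{x,q}(\nu<\hat\tau)\le e^B\mu_K$. By Step 2 and (9), the third term is at most $e^{2B}\varepsilon^{1-o(1)}=\varepsilon^{\vartheta-o(1)}$.

So (10) is at most $\varepsilon^{\vartheta-o(1)}$. The symmetric argument bounds $V_1^*-\inf_{y'}J(\tilde x,y')$, and adding the two proves the theorem. ∎

## E Proof of the Lower Bounds

### E.1 The War of Attrition

We use a regularized version of the classical contest (Maynard Smith, 1974). In each of $m$ rounds, both players choose whether to stay or quit. The reference odds of quitting are $\omega>0$.

The first round in which someone quits decides the outcome reward. It is $0$ if only Player 1 quits, $1$ if only Player 2 quits, and $1/2$ if both quit. The game then waits in an absorbing state until the last step. If nobody quits, it reaches a final stage of value $b$.

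By backward induction, every contest round has the matrix

$$b-b\,\mathbf 1_{a_1=\rm quit}+b\,\mathbf 1_{a_2=\rm quit}.$$

This game is separable and symmetric. Its value is $b$, and each player's equilibrium odds of quitting are $\omega e^{-b}$. The probabilities of staying under the reference and at equilibrium are

$$s=(1+\omega)^{-1},\qquad s_*=(1+\omega e^{-b})^{-1}.$$

### E.2 Sharpness of Theorem 6.2

A player's likelihood ratio is $s_*/s$ for staying and $e^{-b}s_*/s$ for quitting. Trajectories on which exactly one player quits therefore contribute

$$2\omega e^{-(1+\alpha)b}\sum_{t=1}^m\big[s_*^2(s_*/s)^{2\alpha}\big]^t$$

to the moment. The bracket equals $1-2\omega e^{-b}[1-\alpha(e^b-1)]+O(\omega^2)$. Let $m\to\infty$ and then $\omega\to0$. The contribution tends to $e^{-\alpha b}/[1-\alpha(e^b-1)]$ if the denominator is positive, and to infinity otherwise. ∎

### E.3 Proof of Theorem 6.5

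**Step 1: The family.** As $\omega\to0$, $\log s_*/\log s\to e^{-b}$. Fix $\omega$ so that this ratio is at most $\vartheta'$. Let $m$ be the least integer with $s^{2m}\le d/(2n)$. With constants depending on $\eta$ and $\vartheta'$,

$$H=m+1\le C\log(2n/d),\qquad s_*^{2m}\ge C^{-1}(d/n)^{\vartheta'}.$$

If nobody quits, the last state is a uniformly random label $k\in[d]$. Player 1 chooses $a_1\in\{\pm1\}$, with a uniform reference, and Player 2's action has no effect. For $\theta\in\{\pm1\}^d$ and $\beta=\eta/4$, the reward is deterministic and satisfies

$$\eta r_H=b+\beta\theta_ka_1-\log\cosh\beta\in[0,\eta].$$

This stage has value $b$ for every $\theta$. Hence the $2^d$ equilibrium critics differ only at step $H$, and they form a realizable and complete class. Neither the dynamics nor $y^*$ depends on $\theta$.

**Step 2: From the gap to the signs.** For any output $(\hat x,\hat y)$, telescoping (1) gives

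$$\eta\,\mathrm{Gap}\ge V_1^*-J(\hat x,y^*)=\mathrm{KL}(\mathbb P_{\hat x,y^*}\|\mathbb P_*).$$

Let $\hat z_k\in\mathbb R^2$ list the square roots of the probabilities, under $(\hat x,y^*)$, of reaching label $k$ and playing each $a_1$. It depends only on the output. Let $z_{\theta_k}$ be the corresponding vector under $\pi^*$. Since KL dominates the squared Hellinger distance,

$$\eta\,\mathrm{Gap}\ge\sum_k\|\hat z_k-z_{\theta_k}\|^2,\qquad\|z_+-z_-\|^2=\frac{2s_*^{2m}}d\Big(1-\frac1{\cosh\beta}\Big).$$

Let $\hat\theta_k$ be the sign whose vector is closer to $\hat z_k$. Each wrong sign contributes at least $\|z_+-z_-\|^2/4$ to the sum.

**Step 3: Unseen labels.** Draw $\theta$ uniformly. A given label appears in the data with probability at most $ns^{2m}/d\le1/2$. If it does not appear, its sign is conditionally uniform given the data. The expected fraction of wrong signs is thus at least $1/4$.

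That fraction lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $\theta$. On this event,

$$\mathrm{Gap}\ge\frac{s_*^{2m}}{16\eta}\Big(1-\frac1{\cosh\beta}\Big)\ge C^{-1}(d/n)^{\vartheta'}.\qquad∎$$
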